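# A resampling proof of the influence upper bound in linear threshold and triggering models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the upper bound of Khim, Jog, and Loh on the influence of a seed set in the linear threshold model. The proof redraws the threshold of one vertex and compares the two resulting contagions, which gives a linear recursive inequality for the infection probabilities. It uses neither the live-edge representation nor an expansion over paths. We recover the finite-sum bound on every graph, its exactness on directed acyclic graphs, and the matrix-inverse bound whenever the inverse exists. The same argument proves the finite-sum bound for all triggering models.

## 1 Introduction

The spread of a disease, a product, or an opinion is often modeled as a random process on a network. A basic quantity is the *influence* of a seed set, namely the expected number of vertices that it eventually infects. Kempe et al. [6] studied influence in the linear threshold and independent cascade models, and in the triggering models that generalize both. Exact computation is #P-hard already for linear thresholds [2], so computable bounds are valuable. Zhou et al. [9, 10] used upper bounds given by matrix series to accelerate greedy seed selection. Khim et al. [7] bounded the influence in terms of the weights leaving the seed set and the weights among the remaining vertices. That bound, the main result of [7] (Theorem 1 there), is our subject.

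The established route to the bound passes through an exact formula. One first shows that the threshold process has the same distribution as reachability in a random graph of "live" edges [6]. One then writes the influence as a sum over self-avoiding paths [2, 4], enlarges the sum to include all walks, and counts walks by matrix powers. Venkatramanan and Kumar [8] reach the path formula without live edges. They express the infection probability of a vertex through the process on the graph with that vertex deleted, and iterate over smaller and smaller graphs. Their argument is the closest predecessor of ours.

Since the goal is only an inequality, it is natural to ask whether an exact formula is needed. We show that it is not. If the threshold of a vertex were independent of the weight it receives from infected neighbors, the bound would follow from linearity of expectation. Redrawing that threshold produces a second contagion that has the same law as the first and is independent of the original threshold. Until the vertex is infected in the first contagion, the second is at least as large. This single comparison replaces both the live-edge equivalence and the path formula. Redrawing one coordinate is a standard device, familiar from the Efron–Stein inequality (see [1, Chapter 3]); our contribution is its use here.

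Section 2 defines the models. Section 3 states the bound for linear thresholds and compares our proof with earlier ones. Section 4 treats triggering models, and Section 5 closes with a question. Appendix A contains the complete proofs, which rely on no cited result.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph on $n$ vertices. Its weighted adjacency matrix $B=(b_{ij})$ is nonnegative, with $b_{ij}=0$ for $(i,j)\notin E$. The weight that a set $R\subseteq V$ sends to a vertex $i$ is
$$w_i(R):=\sum_{j\in R}b_{ji}.$$
We fix a seed set $A\subseteq V$ and write $S_t$ for the set of vertices infected by time $t$, with $S_0=A$.

### 2.1 Linear threshold models

In the linear threshold model [6], the weights satisfy $w_i(V)\le 1$ for every $i$. The vertices draw independent thresholds $\theta_i$, uniform on $[0,1]$, and
$$S_{t+1}=S_t\cup\{i:\theta_i<w_i(S_t)\}.$$

### 2.2 Triggering models

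In a triggering model [6], the vertices independently draw random sets $T_i$ of in-neighbors, and
$$S_{t+1}=S_t\cup\{i:T_i\cap S_t\neq\emptyset\}.$$
Here $b_{ji}=\mathbb P(j\in T_i)$, and $w_i(V)$ may exceed $1$. The independent cascade model is the case in which all the events $\{j\in T_i\}$ are independent.

### 2.3 Notation

Let $\bar A=V\setminus A$ and $N=n-|A|$. Once a step infects no new vertex, neither does any later step. Hence $S_N$ is the final infected set, and the influence is $\mathcal I(A)=\mathbb E|S_N|$.

We write $M=B_{\bar A\bar A}$ for the submatrix of $B$ indexed by $\bar A$, and define the column vector $b_{\bar A}=(w_i(A))_{i\in\bar A}$. The all-ones vector on $\bar A$ is $\mathbf 1$. Inequalities between vectors or matrices are entrywise.

## 3 Influence bounds for linear threshold models

### 3.1 Upper bound

The following statement combines Theorem 1 of [7] with the strengthening and the equality case recorded after it.

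**Theorem 1** (Khim et al. [7]). *In the linear threshold model, every $A\subseteq V$ satisfies*
$$\mathcal I(A)\le |A|+b_{\bar A}^T\Big(\sum_{k=0}^{N-1}M^k\Big)\mathbf 1, \tag{1}$$
*with equality if $G$ is a directed acyclic graph. If $I-M$ is invertible, then $\sum_{k=0}^{N-1}M^k\le (I-M)^{-1}$, and so*
$$\mathcal I(A)\le |A|+b_{\bar A}^T(I-M)^{-1}\mathbf 1. \tag{2}$$

**Remark:** Invertibility is implicit in [7], and is needed for the right side of (2) to be defined. It fails, for instance, when two vertices of $\bar A$ send weight $1$ to each other. The bound (1) holds regardless.

The probabilistic content of the bound is one inequality.

**Lemma 1.** *In the linear threshold model, for every $i\in\bar A$ and $t\ge0$,*
$$\mathbb P(i\in S_{t+1})\le \mathbb E\,w_i(S_t)=\sum_{j\in V}b_{ji}\,\mathbb P(j\in S_t). \tag{3}$$

Since the sets $S_t$ increase, the left side of (3) equals $\mathbb P(\theta_i<w_i(S_t))$. The only obstacle is therefore that $w_i(S_t)$ may depend on $\theta_i$.

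**Example:** Let $V=\{1,2,3\}$ and $A=\{1\}$, with $b_{12}=b_{23}=b_{32}=\frac12$ and no other edges. Then $w_2(S_2)=1$ if both $\theta_2$ and $\theta_3$ are below $\frac12$, and $w_2(S_2)=\frac12$ otherwise. For $i=t=2$, inequality (3) reads $\frac12\le\frac58$. The excess is weight that returns to vertex 2 after it has already been infected.

### 3.2 Comparison of proofs

Once the live-edge representation is granted, a union bound over paths gives (1) quickly. For a model defined by thresholds, however, that representation is the substantial step. Its proof in [6] matches the conditional transition probabilities of two different processes, round by round. Our proof never conditions on the history of the contagion and introduces no second model.

Lemma 3.1 of Venkatramanan and Kumar [8], summed over time, states that $\mathbb P(i\in S_{t+1})=\mathbb E\,w_i(S^{-i}_t)$, where $S^{-i}$ is the process with vertex $i$ deleted. The idea of comparing with a process independent of $\theta_i$ is thus already present in their work. One could also deduce (3) from their identity. That derivation needs two pathwise comparisons: $S^{-i}$ agrees with $S$ until $i$ is infected, and it stays inside $S$ afterwards. With resampling, one containment suffices. Nothing has to be checked after the infection of $i$, because the resampled process has the original law by construction.

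## 4 Influence bounds for triggering models

The comparison behind Lemma 1 uses only that the vertices follow independent monotone rules (see [3] for models of this kind). Suppose that each vertex $i$ independently draws a family $\mathcal F_i$ of subsets of $V$ that is closed under taking supersets, and let
$$S_{t+1}=S_t\cup\{i:S_t\in\mathcal F_i\}.$$
As before, $\mathcal I(A)=\mathbb E|S_N|$.

**Theorem 2.** *Suppose that such independent monotone rules and a nonnegative matrix $B$ satisfy*
$$\mathbb P(R\in\mathcal F_i)\le w_i(R)\qquad\text{for all } i\in V \text{ and } R\subseteq V. \tag{4}$$
*Then inequality (1) holds for every $A\subseteq V$. In particular, it holds in every triggering model.*

The last assertion is Theorem 4 of [7]. Condition (4) also admits rules that no triggering set can represent.

**Example:** Drop the requirement $w_i(V)\le1$ from the linear threshold model. Then (4) still holds, since $\mathbb P(\theta_i<w_i(R))=\min\{1,w_i(R)\}$. Suppose $i$ has three in-neighbors, each of weight $\frac12$. Any two of them infect $i$ almost surely, so a triggering set would need $|T_i|\ge2$ almost surely. But each one alone infects $i$ with probability $\frac12$, which would force $\mathbb E|T_i|=\frac32$.

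## 5 Discussion

We have derived the upper bounds in Theorems 1 and 4 of [7] by resampling one vertex and iterating a linear inequality. The resulting expression is a walk sum of the kind introduced by Katz [5], although no walks are counted in the proof. The lower bounds and greedy guarantees of [7] are separate results, which we have not revisited.

The slack in (3) comes from weight that returns to a vertex after its own infection. It would be interesting to know whether resampling several vertices at once can remove part of this slack with an equally short argument.

## A Proofs

### A.1 Proof of Lemma 1

Replace $\theta_i$ by an independent copy, keep all other thresholds, and let $(S'_s)$ be the resulting process started from $A$. It has the same law as $(S_s)$ and is independent of $\theta_i$.

*As long as $i\notin S_s$, we have $S_s\subseteq S'_s$.* This holds at $s=0$. If it holds at $s$ and $i\notin S_{s+1}$, then any $j\in S_{s+1}\setminus S_s$ has the same threshold in both processes. Since $\theta_j<w_j(S_s)\le w_j(S'_s)$, we get $j\in S'_{s+1}$.

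Now suppose $i\in S_{t+1}$, and let $s\le t$ be the last time at which $i\notin S_s$. Then $S_s\subseteq S'_s\subseteq S'_t$, so $\theta_i<w_i(S_s)\le w_i(S'_t)$. Therefore
$$\mathbb P(i\in S_{t+1})\le\mathbb P\big(\theta_i<w_i(S'_t)\big)=\mathbb E\,w_i(S'_t)=\mathbb E\,w_i(S_t).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

**The finite sum.** Let $x_t$ be the row vector $(\mathbb P(i\in S_t))_{i\in\bar A}$. Then $x_0=0$, and Lemma 1 says that
$$x_{t+1}\le b_{\bar A}^T+x_tM. \tag{5}$$
Since $M\ge0$, iterating gives $x_N\le b_{\bar A}^T\sum_{k=0}^{N-1}M^k$. As $\mathcal I(A)=|A|+x_N\mathbf 1$, this proves (1).

**Equality.** The weight $w_i(S_t)$ is determined by the thresholds of the ancestors of $i$. If $G$ is acyclic, $i$ is not among them, so $\mathbb P(i\in S_{t+1})=\mathbb P(\theta_i<w_i(S_t))=\mathbb E\,w_i(S_t)$ for $i\in\bar A$. Thus (5) is an equality, and so is (1).

**The inverse.** The columns of $M$ sum to at most $1$, so for $0<z<1$ the geometric series in $zM$ converges and
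$$\sum_{k=0}^{N-1}z^kM^k\le\sum_{k=0}^{\infty}z^kM^k=(I-zM)^{-1}.$$
If $I-M$ is invertible, let $z\uparrow1$. Continuity of inversion gives $\sum_{k=0}^{N-1}M^k\le(I-M)^{-1}$, and (2) follows from (1) because $b_{\bar A}\ge0$. $\blacksquare$

### A.3 Proof of Theorem 2

Fix $i\in\bar A$, and define $(S'_s)$ by redrawing $\mathcal F_i$ alone. The induction in Section A.1 again gives $S_s\subseteq S'_s$ as long as $i\notin S_s$, because each $\mathcal F_j$ with $j\ne i$ is unchanged and closed under supersets.

If $i\in S_{t+1}$ and $s\le t$ is the last time at which $i\notin S_s$, then $S_s\in\mathcal F_i$ and $S_s\subseteq S'_t$, so $S'_t\in\mathcal F_i$. Since $S'_t$ is independent of $\mathcal F_i$ and has the law of $S_t$, condition (4) gives
$$\mathbb P(i\in S_{t+1})\le\mathbb P(S'_t\in\mathcal F_i)\le\mathbb E\,w_i(S'_t)=\mathbb E\,w_i(S_t).$$
This is (5), and iterating it gives (1) as in Section A.2.

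For a triggering model, take $\mathcal F_i=\{R:R\cap T_i\ne\emptyset\}$. Condition (4) is then the union bound $\mathbb P(R\cap T_i\neq\emptyset)\le\sum_{j\in R}b_{ji}$. $\blacksquare$
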